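# Where Can One Agent Hold Out Against All? A Degree Threshold for Consensus in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In which networks can rational agents reach a consensus that no coalition of $n-1$ of them can bias? We study binary consensus with uniform inputs in synchronous networks of known topology and odd size $n$, where colluding agents communicate only over the links. We show that every network of minimum degree at least $n/2$ has an exact $(n-1)$-resilient equilibrium, given by a randomized two-round protocol. The bound is sharp: for every odd $n\ge5$, some 2-connected network of minimum degree $(n-1)/2$ has none. Slightly below the threshold the question becomes intractable. For every fixed $\eta>0$, deciding whether an equilibrium exists is NP-hard for networks of minimum degree at least $n/2-n^{\eta}$. The negative results cover randomized protocols with any number of rounds. Finally, we show that the equivalence between deterministic consensus and Resilient Input Sharing, due to Afek, Harel, Jacob-Fanani and Sulamy, does not extend to randomized protocols.

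## 1 Introduction

An agent that prefers one decision value will cheat in a consensus protocol if cheating makes that value more likely. A protocol is an $(n-1)$-resilient equilibrium if even a coalition of all agents but one has nothing to gain.

Afek, Harel, Jacob-Fanani and Sulamy [3] showed that such a protocol requires binary uniform inputs and an odd number of agents, and that it must decide the XOR of the inputs. For deterministic synchronous protocols they added a condition on the network: a problem called Resilient Input Sharing (RIS) must be solvable in it. This condition does not say which graphs qualify. As far as we know, the only families known to qualify are rings and complete networks [2].

We ask how many neighbors each agent needs in order to guarantee an equilibrium. Links have two opposing effects. They bring the other inputs to the honest agent sooner, but they also spread its input through the coalition sooner. Indeed, adding links to a ring can destroy its equilibrium (Corollary 4.3).

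The answer is $n/2$, the same as Dirac's threshold for Hamiltonian cycles [8]. At or above it an equilibrium always exists, and slightly below it existence is NP-hard to decide.

### 1.1 Our Contributions

All results concern exact equilibria in the synchronous model of Section 2, with $n$ odd.

- **(§3)** If every two closed neighborhoods share at least three agents, there is a randomized two-round equilibrium. This covers every network of minimum degree at least $n/2$.
- **(§4)** We give necessary conditions on the graph, valid for all randomized protocols. They rule out grids, and some 2-connected networks of minimum degree $(n-1)/2$.
- **(§5)** For every fixed $\eta>0$, existence of an equilibrium is NP-hard to decide on 2-connected chordal networks of minimum degree at least $n/2-n^\eta$. The same holds for deterministic equilibria.
- **(§6)** Randomized RIS does not imply consensus in equilibrium, and randomized consensus in equilibrium does not imply deterministic RIS. Thus the extension proposed as the first open direction in [3] fails.

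### 1.2 Related Work

Abraham, Dolev and Halpern [1] gave $(n-1)$-resilient leader election protocols for synchronous rings and complete networks. Afek, Ginzberg, Landau Feibish and Sulamy [2] obtained consensus in these networks by sharing the inputs and computing their XOR. Yifrach and Mansour [15] proved topological impossibility results for leader election in asynchronous networks. There, protocols cannot rely on the travel time of messages. Fairness based on travel time also appears in Kent's relativistic coin tossing [11].

Our protocol uses three known tools: Shamir's secret sharing [13], the random-decoder argument for non-malleable codes [9] (see [10] for non-malleable secret sharing), and the self-correction argument of linearity testing [4]. Non-malleability leaves a small bias, which an exact equilibrium cannot afford. We remove it by showing that near-constant cheating loses more through aborts than it gains.

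Our reduction starts from hypergraph 2-coloring, as does the hardness proof for orientations of diameter two [5]. Here the reduction must also defeat protocols of arbitrary length. For this we isolate a decisive round, an idea familiar from coin-tossing lower bounds [6]. For Hamiltonian cycles, hardness below Dirac's threshold is shown in [7].

## 2 Model

The network is a 2-connected undirected graph $G=(V,E)$ known to all agents, with $V=\{1,\dots,n\}$ and $n\ge3$ odd. The inputs $I_i$ are independent uniform bits, and each agent has a private infinite random tape.

Time proceeds in rounds $0,1,2,\dots$. In each round every agent sends a finite, possibly empty, message to each neighbor. This message depends on its input, its tape, and the messages it received in *earlier* rounds. Agent $i$ decides a value $D_i\in\{0,1,\bot\}$, where $\bot$ means abort.

An outcome is *legal* if all agents decide the same bit and that bit is some agent's input. A consensus protocol has a legal outcome with probability 1 when everyone follows it. No bound on its running time is assumed.

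Agent $k$ has utility $u_k(v)\ge0$ for a legal outcome with decision $v$, and utility $0$ for any other outcome. It *prefers* $v$ if $u_k(v)=1$ and $u_k(1-v)=0$.

### 2.1 Coalitions

Members of a coalition may agree on a strategy and share randomness beforehand. During the run they communicate only over the links. As in [3], preferences are arbitrary and incentives are evaluated given the coalition's inputs.

**Definition 2.1 (Equilibrium).** A consensus protocol is an *$(n-1)$-resilient equilibrium*, or simply an *equilibrium*, if the following holds for all utilities. No set of at most $n-1$ agents, whatever its inputs, can raise the expected utility of all its members by deviating while the others follow the protocol.

We use the following reformulation. Its first item is Theorem 3.1 of [3]. A proof is in Appendix A.

**Lemma 2.2.** *A protocol is an equilibrium if and only if:*

1. *when everyone follows it, all agents decide $\bigoplus_j I_j$ with probability 1; and*
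2. *for every honest agent $i$, every strategy of $V\setminus\{i\}$ and every bit $v$, we have $P[D_i=v]\le\frac12$.*

### 2.2 Notations

- $N(i)$ is the set of neighbors of $i$, and $N[i]=N(i)\cup\{i\}$.
- $d$ is the distance in $G$, and $d_{-i}$ is the distance in $G-i$.
- $\delta(i)=\max_{a,b\in N(i)}d_{-i}(a,b)$ is the *detour* of $i$.
- Agent $i$ is *simplicial* if $N(i)$ is a clique, that is, if $\delta(i)=1$.

## 3 A Sufficient Condition for $(n-1)$-resilient Consensus

**Theorem 3.1.** *If $|N[i]\cap N[j]|\ge3$ for all $i\ne j$, then $G$ has a randomized two-round equilibrium with messages of $O(n\log n)$ bits.*

Since $n$ is odd, minimum degree at least $n/2$ gives $|N[i]|\ge(n+3)/2$ for all $i$. Two such sets share at least three agents.

**Corollary 3.2.** *Every network of odd size $n$ and minimum degree at least $n/2$ has an equilibrium.*

### 3.1 The Three-Witness Protocol

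Let $K=Cn^4$, where $C$ is a large absolute constant, and fix distinct primes $p_1,\dots,p_n\in[K,2K]$. Let $\mathcal L_j$ be the set of the $p_j^2$ *lines* $z\mapsto \alpha_0+\alpha_1 z$ over $\mathbb F_{p_j}$. The protocol uses public colorings $h_j:\mathcal L_j\to\{0,1\}$, whose existence is shown in Lemma 3.3. For each $i\neq j$, fix a set $W_{ij}\subseteq N[i]\cap N[j]$ of three *witnesses*.

> **Round 0.** Agent $j$ picks a uniformly random line $f_j\in\mathcal L_j$ of color $I_j$. It gives $f_j(c)$ to each $c\in N[j]$.
>
> **Round 1.** For all $i\ne j$, each $c\in W_{ij}$ reports to $i$ the value it got from $j$.
>
> **Decision.** For each $j\ne i$, agent $i$ checks that the three reports lie on a line $g_j\in\mathcal L_j$. If all checks pass, it decides $I_i\oplus\bigoplus_{j\ne i}h_j(g_j)$. Otherwise it aborts.

An agent passes a value to itself without a message. Missing or malformed values are read as $0$.

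Fix an honest agent $i$ and a deterministic strategy of the others. At the start of round 1, a neighbor $c$ has seen nothing of $i$ except $f_i(c)$. Its report about $j$ is therefore $m_{j,c}(f_i(c))$ for some function $m_{j,c}:\mathbb F_{p_i}\to\mathbb F_{p_j}$. This also holds for the witness $c=i$, with a constant function, because its value arrived in round 0.

Call any collection $m=(m_{j,c})_{j\ne i,\,c\in W_{ij}}$ of such functions a *table*. For $e\in\{0,1\}$, let $A_e(m)\subseteq\mathcal L_i$ be the set of lines $f_i$ for which all checks pass and $\bigoplus_{j\ne i}h_j(g_j)=e$.

Let $\mu$ be the uniform distribution on $\mathcal L_i$, and let $\mu_x$ be the uniform distribution on its lines of color $x$. Put $\varepsilon=1/(72n)$. We derive Theorem 3.1 from two lemmas, which are proved in Section 3.2.

**Lemma 3.3.** *The colorings can be chosen so that, for every $i$:*

1. *for all $c\in V$ and $y\in\mathbb F_{p_i}$, each color appears on at least a third of the lines $f$ with $f(c)=y$;*
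2. *$|\mu_x(A_e(m))-\mu(A_e(m))|\le\varepsilon$ for all tables $m$ and bits $x,e$.*

**Lemma 3.4.** *Suppose the check for $j$ fails with $\mu$-probability at most $\gamma<1/6$. Then each $m_{j,c}$, for $c\in W_{ij}$, is constant outside a set of density at most $2\gamma$.*

**Proof of Theorem 3.1.** In an honest run $g_j=f_j$, so everyone decides the XOR. Each message holds at most $n$ field elements. It remains to verify item 2 of Lemma 2.2. By averaging, it suffices to consider a fixed table $m$.

Let $\gamma=1-\mu(A_0)-\mu(A_1)$. By Lemma 3.3(2),
$$P[D_i=v]=\tfrac12\mu_0(A_v)+\tfrac12\mu_1(A_{1-v})\le\tfrac{1-\gamma}2+\varepsilon .$$
This settles the case $\gamma\ge2\varepsilon$.

Now assume $\gamma<2\varepsilon$. Lemma 3.4 associates a constant with each $m_{j,c}$. Call a report *exceptional* if it differs from this constant. Let $\beta$ be the largest $\mu$-probability that a given report is exceptional, so that
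$$\beta\le 2\gamma<\frac1{18n}.$$
Since $\gamma+3\beta<1$, the three constants for each $j$ lie on a line. Let $x$ be the input for which these constant reports would make $i$ decide $v$.

Two points determine a line, so a check with exactly one exceptional report fails. Under $\mu$, the values $f_i(c)$ are pairwise independent. By Lemma 3.3(1), $\mu_0,\mu_1\le3\mu$. Hence, given either input, two specified reports in one check are both exceptional with probability at most $3\beta^2$.

*The gain.* If $I_i=1-x$, deciding $v$ requires some check to pass with an exceptional report, and hence with two. This has probability at most $9(n-1)\beta^2$.

*The loss.* If $I_i=x$, consider a report that attains $\beta$. By Lemma 3.3(1), it is exceptional with probability at least
$$\frac{\beta p_i\cdot p_i/3}{2p_i^2/3}=\frac\beta2 .$$
With probability at least $\beta/2-6\beta^2$ it is the only exceptional report in its check, and then $i$ aborts.

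Altogether,
$$P[D_i=v]\le\tfrac12\Big(1-\tfrac\beta2+6\beta^2+9(n-1)\beta^2\Big)\le\tfrac12\Big(1-\tfrac\beta2+9n\beta^2\Big)\le\tfrac12. \qquad\blacksquare$$

### 3.2 Proving Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** Color all lines independently and uniformly. By Hoeffding's inequality and a union bound, item 1 fails with probability at most $4n^2Ke^{-K/18}$.

For item 2, fix $i$ and condition on all $h_j$ with $j\ne i$. This determines the sets $A_e(m)$, and there are at most $(2K)^{6nK}$ tables. Write $H_x=h_i^{-1}(x)$. For a fixed $A\subseteq\mathcal L_i$, Hoeffding's inequality gives
$$|\mu(A\cap H_x)-\mu(A)/2|\le\varepsilon/8\quad\text{for both }x,$$
except with probability at most $2e^{-\varepsilon^2K^2/32}$. If this holds for $A$ and for $\mathcal L_i$, then
$$|\mu_x(A)-\mu(A)|=\frac{|\mu(A\cap H_x)-\mu(A)\mu(H_x)|}{\mu(H_x)}\le\frac{\varepsilon/4}{1/4}=\varepsilon .$$
So item 2 fails with probability at most $2n\big(2(2K)^{6nK}+1\big)e^{-\varepsilon^2K^2/32}$. For $K=Cn^4$ with $C$ large, the two failure probabilities sum to less than 1. $\blacksquare$

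**Proof of Lemma 3.4.** Write $W_{ij}=\{c_1,c_2,c_3\}$ and $m_k=m_{j,c_k}$. The check passes on $f$ exactly when
$$(c_2-c_3)\,m_1(f(c_1))+(c_3-c_1)\,m_2(f(c_2))+(c_1-c_2)\,m_3(f(c_3))=0$$
in $\mathbb F_{p_j}$. All three coefficients are nonzero. By symmetry, it suffices to treat $m_1$.

For $s\in\mathbb F_{p_i}$, let $\ell_s$ be the line with $\ell_s(c_1)=s$ and $\ell_s(c_2)=0$. With probability at least $1-2\gamma$, both $f$ and $f+\ell_s$ pass. Subtracting their equations expresses $m_1(f(c_1)+s)-m_1(f(c_1))$ as a function of $f(c_3)$.

The values $f(c_1)$ and $f(c_3)$ are independent and uniform. Fixing the best value of $f(c_3)$ therefore gives $\phi(s)\in\mathbb F_{p_j}$ with
$$P_y[\,m_1(y+s)-m_1(y)=\phi(s)\,]\ge1-2\gamma .$$

Let $s,s'\in\mathbb F_{p_i}$. Since $6\gamma<1$, some $y$ makes this equation hold at all three of $(y,s)$, $(y+s,s')$ and $(y,s+s')$. Thus $\phi(s+s')=\phi(s)+\phi(s')$. The primes $p_i$ and $p_j$ are distinct, so $\phi=0$.

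Averaging over $s$ gives $P_{y,y'}[m_1(y)=m_1(y')]\ge1-2\gamma$. Fixing the best $y'$ completes the proof. $\blacksquare$

## 4 Necessary Conditions on the Network

**Theorem 4.1.** *If $G$ has an equilibrium, then $2d(i,j)\le\delta(i)+\delta(j)+2$ for all $i\ne j$.*

For example, opposite corners of a rectangular grid with both sides at least 3 have detour 2 and distance at least 4. Such a grid has no equilibrium.

Two simplicial agents at distance 2 meet this bound with equality. This forces enough structure on the protocol to give a finer condition.

**Theorem 4.2.** *Suppose $G$ has an equilibrium. Let $L$ be a set of at least two simplicial agents, one of which is adjacent to no other member of $L$. Then each $j\in L$ can be given a nonempty family $\mathcal F_j$ of subsets of $N(j)$, with intersection $P_j=\bigcap_{F\in\mathcal F_j}F$, such that:*

- *(a) If $i,j\in L$ are distinct and nonadjacent, then every $F\in\mathcal F_j$ meets $N(i)\setminus P_i$.*
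- *(b) If $i,j,k\in L$ are distinct, $i$ is adjacent to neither $j$ nor $k$, and $N(i)\cap N(j)=N(i)\cap N(k)=\{a,b\}$ with $a\neq b$, then $b\in P_j$ or $a\in P_k$.*
- *(c) If the equilibrium is deterministic, then $\mathcal F_j=\{P_j\}$ for all $j\in L$.*

Informally, all members of $L$ commit to their inputs in the same round. A set in $\mathcal F_j$ lists the messages of that round which $j$ could change to reverse its input. The set $P_j$ consists of the neighbors that can read $j$'s input from their own message.

We draw two consequences before giving the proofs.

**Corollary 4.3.** *For every odd $n\ge5$, some 2-connected network of minimum degree $(n-1)/2$ has no equilibrium.*

**Proof.** Take two disjoint cliques of size $(n-1)/2$, join them by one link, and add an agent $c$ adjacent to everyone. This network has the stated minimum degree. It contains a spanning ring, so it is 2-connected.

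Choose $i$ and $j$ in different cliques, away from the joining link. They are simplicial, and $c$ is their only common neighbor. Suppose an equilibrium exists, and take $L=\{i,j\}$. By (a), $c\notin P_i$. By (a) with the roles exchanged, every set in $\mathcal F_i$ contains $c$. So $c\in P_i$, a contradiction. $\blacksquare$

**Corollary 4.4.** *Under the hypothesis of (b), the two common neighbors can be named so that $P_j\cap\{a,b\}=P_k\cap\{a,b\}=\{a\}$ and $b\in P_i$.*

**Proof.** By (a), neither $P_j$ nor $P_k$ contains both common neighbors. Name them so that $b\notin P_j$. Then (b) gives $a\in P_k$, so $b\notin P_k$. Applying (b) with $j$ and $k$ exchanged gives $a\in P_j$. Finally, by (a), every set in $\mathcal F_i$ meets $\{a,b\}\setminus P_j=\{b\}$. $\blacksquare$

### 4.1 Scripts and Release Times

Fix an equilibrium. A *seed* of an agent is its input together with its tape. A *trace* of an agent consists of an input and finitely many rounds of received and sent messages, including the decision if one is made. A seed *fits* a trace if it has that input and, when fed the received messages, behaves as listed.

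The next lemma, proved in Appendix A, lets us work with countably many seeds.

**Lemma 4.5.** *There are countable sets $\Omega_k$ of seeds, for $k\in V$, such that:*

1. *some seed in $\Omega_k$ fits a given trace if and only if a random seed fits it with positive probability;*
2. *for every $i$ and $\sigma\in\prod_{k\ne i}\Omega_k$, the honest run with seeds $(\rho,\sigma)$ decides the XOR, both for every $\rho\in\Omega_i$ and for almost every seed $\rho$ of $i$.*

A *world* is an element $\omega\in\prod_k\Omega_k$, identified with its honest run. A *script* against $i$ is an element $\sigma\in\prod_{k\ne i}\Omega_k$.

**Playing a script.** A message sent by $i$ to $a$ in round $s$ is *visible* to $b$ in round $t$ if $s+1+d_{-i}(a,b)\le t$. By flooding in $G-i$, the coalition lets each member know all messages visible to it.

Feed $i$'s messages to simulated honest agents with seeds $\sigma$. The message that the simulated $b$ sends to $i$ in round $t$ depends only on messages visible to $b$. So the real $b$ can compute and send it. We then say that $b$ *plays* $\sigma$ in that round. It may play different scripts in different rounds.

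A *test* of $b$ is a condition on the round number and the messages visible to $b$.

**Lemma 4.6 (Switching).** *Let $\rho\in\Omega_i$, and let $\sigma,\sigma'$ be scripts whose inputs have different XORs. The neighbors of $i$ cannot be given tests such that:*

1. *no test ever fires in a world $(\rho',\sigma)$ in which $\rho'$ has the opposite input to $\rho$; and*
2. *on the messages that $i$ sends in $(\rho,\sigma')$, the test of $b$ fires in every round in which $\sigma$ and $\sigma'$ prescribe different messages from $b$ to $i$.*

**Proof.** Suppose such tests exist. Let each neighbor play $\sigma'$ when its test fires and $\sigma$ otherwise. Let $v$ be the decision in $(\rho,\sigma')$.

Suppose $i$ has the opposite input to $\rho$. There are countably many traces, so condition 1 and Lemma 4.5(1) imply that almost surely no test fires. Then $i$ sees an honest run against $\sigma$ and decides $v$. This accounts for probability $1/2$.

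Suppose instead that $i$ has seed $\rho$. By condition 2 and induction on rounds, it receives exactly the messages of $(\rho,\sigma')$ and decides $v$. The same holds for every seed fitting this trace up to the decision, and these seeds have positive probability. Hence $P[D_i=v]>1/2$, contrary to Lemma 2.2. $\blacksquare$

**Release times.** Let $R_j(\omega,t)$ be the set of seeds in $\Omega_j$ which, when fed what $j$ receives in $\omega$, send what $j$ sends in $\omega$ in all rounds before $t$. Induction on rounds gives the following.

**Observation 4.7.** *Replace the seeds of some agents $j$ in $\omega$ by members of $R_j(\omega,t)$. An agent at distance at least $r\ge0$ from all of them sends unchanged messages in all rounds before $t+r$.*

The sets $R_j(\omega,t)$ decrease with $t$, and $R_j(\omega,0)=\Omega_j$ contains both inputs. Once another agent has decided, they contain only one input, because the decision is the XOR. The *release time* $\tau_j(\omega)$ is the last $t$ for which $R_j(\omega,t)$ contains both inputs.

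### 4.2 Proving Theorem 4.1

We show that in every world, for all $i\ne j$,
$$\tau_j+d(i,j)\le\tau_i+\delta(i)+1. \tag{1}$$
Adding (1) to its counterpart with $i$ and $j$ exchanged proves the theorem.

Suppose (1) fails in $\omega$, and put $t^*=\tau_i+\delta(i)+1$. Then $t^*\le\tau_j+d(i,j)-1$. Let $\sigma$ be the seeds of $V\setminus\{i\}$ in $\omega$. Obtain $\sigma'$ by giving $j$ a seed in $R_j(\omega,\tau_j)$ with the opposite input.

By Observation 4.7, $i$ and its neighbors send the same messages in $\omega$ and in $(\omega_i,\sigma')$ before round $t^*$. In particular, the two scripts prescribe the same messages to $i$ before that round.

From round $t^*$ on, all messages sent by $i$ in rounds $0,\dots,\tau_i$ are visible to all its neighbors. Let each test fire in these later rounds exactly when those messages equal the ones in $\omega$. Condition 2 of Lemma 4.6 then holds with $\rho=\omega_i$.

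If a test fires in $(\rho',\sigma)$, then $\rho'\in R_i(\omega,\tau_i+1)$, so $\rho'$ has the same input as $\omega_i$. Thus condition 1 also holds, a contradiction. $\blacksquare$

### 4.3 Proving Theorem 4.2

For distinct nonadjacent simplicial agents $i$ and $j$, inequality (1) gives $\tau_j\le\tau_i$. By symmetry, $\tau_i=\tau_j$ in every world. So in every world, all members of $L$ have the same release time.

Fix a world $\omega$, call this time $\tau$, and put $R_j=R_j(\omega,\tau)$. For $\rho\in R_j$ and $c\in N(j)$, let $y_j(\rho,c)$ be the message that $j$ sends to $c$ in round $\tau$ when its seed is replaced by $\rho$. By Observation 4.7, simultaneous replacements of this kind change nothing before round $\tau$. In round $\tau$, each replaced agent sends the messages $y_j(\rho,\cdot)$ of its own new seed.

A *flip* of $j$ is a pair $\rho,\rho'\in R_j$ with opposite inputs. Its *support* is $\{c:y_j(\rho,c)\ne y_j(\rho',c)\}$. Let $\mathcal F_j$ be the family of supports. It is nonempty by the definition of $\tau$. Also, $c\in P_j$ exactly when $y_j(\cdot,c)$ determines the input on $R_j$.

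**Claim.** *For $i\in L$, the whole vector $y_i(\rho,\cdot)$ determines the input of $\rho\in R_i$.*

To see this, let $\omega'$ be $\omega$ with $i$'s seed replaced by $\rho$, and take any other $j\in L$. In both worlds $j$ receives the same messages before round $\tau$ and sends the same messages through round $\tau$. So $R_j(\cdot,\tau)$ and $R_j(\cdot,\tau+1)$ are unchanged, and $\tau_i(\omega')=\tau_j(\omega')=\tau$. Hence $R_i(\omega',\tau+1)$ contains only one input. This set consists of the seeds in $R_i$ with the same vector as $\rho$, which proves the claim.

For the honest agent $i\in L$, let $M$ be the event that its messages before round $\tau$ are those of $\omega$. Since $i$ is simplicial, every neighbor knows in round $\tau+1$ whether $M$ occurred. In round $\tau+2$, every neighbor also knows all of $i$'s round-$\tau$ messages.

**Proof of (a).** Suppose a flip of $j$ has support $F$ with $F\cap N(i)\subseteq P_i$. Let $\sigma$ and $\sigma'$ be the scripts obtained from $\omega$ by giving $j$ the two seeds of this flip. Tests fire only if $M$ occurred, and then as follows:

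- in round $\tau+1$, the test of $b$ fires if $b\in P_i$ and $b$ received $y_i(\omega_i,b)$ in round $\tau$;
- in later rounds, every test fires if $i$ sent the whole vector $y_i(\omega_i,\cdot)$ in round $\tau$.

If a test fires in a world $(\rho',\sigma)$, then $\rho'\in R_i$. By the definition of $P_i$ or by the Claim, $\rho'$ has the same input as $\omega_i$.

Now consider the messages of $i$ in $(\omega_i,\sigma')$. Since $j\notin N(i)$, the scripts prescribe the same messages to $i$ through round $\tau$. In round $\tau+1$ they can differ only at neighbors in $F$. These lie in $P_i$, so their tests fire. Afterwards all tests fire. This contradicts Lemma 4.6.

**Proof of (b).** Suppose $b\notin P_j$ and $a\notin P_k$. Then $j$ has a flip whose support avoids $b$, and $k$ has one whose support avoids $a$. For bits $e,f$, let $\sigma_{e,f}$ be the script obtained from $\omega$ by using these flips to give $j$ input $e$ and $k$ input $f$.

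Let $Y$ and $Z$ be $i$'s round-$\tau$ messages to $a$ and $b$. Given Boolean functions $\phi$ and $\psi$ on messages, the coalition plays $\sigma_{0,0}$ through round $\tau$. If $M$ failed, it continues with $\sigma_{0,0}$. Otherwise:

- in round $\tau+1$, agent $a$ plays $\sigma_{\phi(Y),0}$, agent $b$ plays $\sigma_{0,\psi(Z)}$, and the others play $\sigma_{0,0}$;
- from round $\tau+2$ on, everyone plays $\sigma_{\phi(Y),\psi(Z)}$.

On $M$, the four scripts prescribe the same messages to $i$ through round $\tau$. In round $\tau+1$, the message of $a$ does not depend on $f$, and that of $b$ does not depend on $e$. The messages of the other neighbors depend on neither. So on $M$, agent $i$ sees exactly an honest run against $\sigma_{\phi(Y),\psi(Z)}$.

Thus, for a constant bit $w$, almost surely
$$D_i=w\oplus I_i\oplus \mathbf 1_M\cdot\big(\phi(Y)\oplus\psi(Z)\big).$$
By Lemma 2.2 this bit is uniform. Therefore $E\big[\mathbf 1_M(-1)^{I_i+\phi(Y)+\psi(Z)}\big]$ does not depend on $\phi$ and $\psi$.

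Put $y=y_i(\omega_i,a)$ and $z=y_i(\omega_i,b)$. Take the alternating sum over the four choices $\phi\in\{0,\mathbf 1_{\{y\}}\}$ and $\psi\in\{0,\mathbf 1_{\{z\}}\}$. This gives
$$P[M,\,Y=y,\,Z=z,\,I_i=0]=P[M,\,Y=y,\,Z=z,\,I_i=1].$$
The seed $\omega_i$ shows that one side is positive, so both are. By Lemma 4.5(1), $i$ has a flip whose support avoids both $a$ and $b$. That support misses $N(j)$, contradicting (a).

**Proof of (c).** In a deterministic protocol, seeds with the same input behave identically. So all flips of $j$ have the same support. $\blacksquare$

## 5 Existence of an Equilibrium is NP-hard

**Theorem 5.1.** *Fix $\eta>0$. Among 2-connected chordal networks of odd size $n$ and minimum degree at least $n/2-n^\eta$, it is NP-hard to distinguish those with a deterministic two-round equilibrium from those with no equilibrium at all.*

The positive instances use the following lemma, proved in Section 5.2.

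**Lemma 5.2.** *Suppose the links can be labeled early or late so that, for every ordered pair $(j,i)$ of distinct nonadjacent agents, some path $j,b,i$ has $jb$ early and $bi$ late. Then $G$ has a deterministic two-round equilibrium.*

### 5.1 The Reduction

**Proof of Theorem 5.1.** Given a nonempty family of triples in a set $U$, it is NP-complete to decide whether $U$ has a 2-coloring with no monochromatic triple [12].

Let $X=U\times\{0,1\}$. Let $\mathcal Q$ consist of the pair $\{u\}\times\{0,1\}$ for each $u\in U$, and the sets $T\times\{0\}$ and $T\times\{1\}$ for each given triple $T$. For a padding parameter $r$, the network has three parts:

- a clique $X\cup H$, where $H$ contains an agent $z_Q$ for each $Q\in\mathcal Q$, and $r$ or $r+1$ further agents, chosen to make $n$ odd;
- a clique $B$ of $r$ agents, each joined to all of $X$;
- for each $Q\in\mathcal Q$, a pair $J_Q$ of adjacent agents, each joined to all of $Q\cup H$.

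Every agent outside the clique $X\cup H$ is simplicial and has at least two neighbors in that clique. So the network is chordal and 2-connected.

Write $n=2r+s$, where $s$ is linear in the size of the instance and independent of $r$. Every degree is at least $r=n/2-s/2$. Taking $r=s^{\lceil1/\eta\rceil}$ gives the degree bound and keeps $n$ polynomial.

*An equilibrium gives a coloring.* Take $i\in B$ and apply Theorem 4.2 to $L=\{i\}\cup\bigcup_QJ_Q$. For $j\in J_Q$ we have $N(i)\cap N(j)=Q$.

For each $u\in U$, apply Corollary 4.4 to $i$ and the two agents of $J_{\{u\}\times\{0,1\}}$. It gives a bit $\chi(u)$ with $(u,\chi(u))\in P_i$. If a triple $T$ had only the color $e$, then $Q=T\times\{e\}$ would lie inside $P_i$. This contradicts (a) for $j\in J_Q$. So no triple is monochromatic under $\chi$.

*A coloring gives an equilibrium.* Let $\chi$ have no monochromatic triple. Put $X^+=\{(u,\chi(u)):u\in U\}$ and $X^-=X\setminus X^+$. Each $Q\in\mathcal Q$ contains some $q^+\in X^+$ and some $q^-\in X^-$.

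Label the following links early, and all others late:

- the links between $B$ and $X^+$, and those inside $X^+$;
- the links between $H$ and $X^-$;
- for each $Q$, the links between $J_Q$ and $(Q\cap X^-)\cup\{z_Q\}$.

The table covers all nonadjacent pairs. For each direction it gives the middle agent of an early-then-late path. Here $Q'$ is a member of $\mathcal Q$ other than $Q$.

| First agent in | Second agent in | First to second | Second to first |
|---|---|---|---|
| $B$ | $H$ | any agent of $X^+$ | any agent of $X^-$ |
| $B$ | $J_Q$ | $q^+$ | $q^-$ |
| $J_Q$ | $J_{Q'}$ | $z_Q$ | $z_{Q'}$ |
| $J_Q$ | $X^+\setminus Q$ | $z_Q$ | $q^+$ |
| $J_Q$ | $X^-\setminus Q$ | $q^-$ | $z_{Q'}$ |

Lemma 5.2 now gives a deterministic two-round equilibrium. $\blacksquare$

### 5.2 Proving Lemma 5.2

In round 0, each agent sends its input over its early links. In round 1, it sends its input and everything it received over its late links.

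Agent $i$ takes each neighbor's input from that neighbor. It takes each other input from a fixed early-then-late path. It reads missing or malformed values as $0$ and decides the XOR of all $n$ bits.

Every message that $i$ uses was sent either in round 0, or in round 1 by a neighbor to which $i$ had sent nothing. Under any coalition strategy, these messages are jointly independent of $I_i$. So $D_i$ is uniform, and Lemma 2.2 applies. $\blacksquare$

## 6 Randomized Consensus is Not Equivalent to RIS

We recall the definition from [3, §5.1]. An agent is an *$i$-knower* in round $t$ if its knowledge at the start of that round, including anything the coalition could have passed to it, changes the distribution of $I_i$. A protocol solves RIS if it terminates, every agent learns all inputs, and no agent $i$ receives new information from a current $i$-knower.

Theorem 5.1 of [3] states that, for odd $n$ and uniform inputs, a deterministic equilibrium exists if and only if deterministic RIS is solvable.

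**Theorem 6.1.**

1. *Some network of five agents has a randomized RIS protocol but no equilibrium.*
2. *Some network of seven agents has an equilibrium but no deterministic equilibrium, and hence no deterministic RIS protocol.*

**Proof.** For item 1, take adjacent agents $a,b$ and three agents $i,j,k$, each adjacent only to $a$ and $b$.

In round 0, each of $i,j,k$ sends a fresh random bit to $a$, and the XOR of that bit with its input to $b$. This is the splitting in Figure 1 of [3]. In round 1, agents $a$ and $b$ send their inputs and all received bits to everyone. All agents learn all inputs, and there are no knowers in rounds 0 and 1. So RIS is solvable.

Suppose there is an equilibrium, and take $L=\{i,j,k\}$. By Corollary 4.4 we may assume $P_j=P_k=\{a\}$. By Theorem 4.2(a), every set in $\mathcal F_j$ meets $N(k)\setminus P_k=\{b\}$. So $b\in P_j$, a contradiction.

For item 2, take a triangle and a set $L$ of four further agents, each adjacent exactly to the triangle. Every closed neighborhood contains the triangle, so Theorem 3.1 gives an equilibrium.

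For a deterministic equilibrium, parts (a) and (c) of Theorem 4.2 would give four subsets of the triangle, none contained in another. By Sperner's theorem [14] there are at most three. The statement about RIS follows from the "if" direction of Theorem 5.1 of [3]. $\blacksquare$

In the five-agent network, every two closed neighborhoods share at least two agents. So the number three in Theorem 3.1 cannot be lowered.

## 7 Discussion

For odd $n\ge5$, the least minimum degree that guarantees an equilibrium in a 2-connected network is exactly $(n+1)/2$. Unless P = NP, no polynomial-time test describes all networks with an equilibrium, whether or not randomization is allowed.

Section 6 shows why it is not enough to hide an input from each neighbor separately. Two neighbors can each alter a different input according to the share they hold. Their combined change can then be correlated with a secret that neither knows. A third witness makes such changes cost more than they gain.

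Our negative results concern exact equilibria, and they use utilities under which an abort is no worse than an unwanted decision. Several questions remain open:

- Does minimum degree at least $n/2$ guarantee a *deterministic* equilibrium?
- Does a randomized equilibrium always imply randomized RIS? Theorem 6.1 refutes only the converse.
- Is existence of an equilibrium in NP, or even decidable?
- Can the colorings of Lemma 3.3 be constructed explicitly?

## References

1. I. Abraham, D. Dolev, J. Y. Halpern. Distributed protocols for leader election: a game-theoretic perspective. DISC 2013.
2. Y. Afek, Y. Ginzberg, S. Landau Feibish, M. Sulamy. Distributed computing building blocks for rational agents. PODC 2014.
3. Y. Afek, I. Harel, A. Jacob-Fanani, M. Sulamy. Consensus in equilibrium: can one against all decide fairly? OPODIS 2019. Numbering follows arXiv:1909.03432.
4. M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47, 1993.
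5. V. Chvátal, C. Thomassen. Distances in orientations of graphs. *J. Combin. Theory B* 24, 1978.
6. R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC 1986.
7. E. Dahlhaus, P. Hajnal, M. Karpinski. On the parallel complexity of Hamiltonian cycle and matching problem on dense graphs. *J. Algorithms* 15, 1993.
8. G. A. Dirac. Some theorems on abstract graphs. *Proc. London Math. Soc.* (3) 2, 1952.
9. S. Dziembowski, K. Pietrzak, D. Wichs. Non-malleable codes. ICS 2010.
10. V. Goyal, A. Kumar. Non-malleable secret sharing. STOC 2018.
11. A. Kent. Coin tossing is strictly weaker than bit commitment. *Phys. Rev. Lett.* 83, 1999.
12. L. Lovász. Coverings and colorings of hypergraphs. Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing, 1973.
13. A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.
14. E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Math. Z.* 27, 1928.
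15. A. Yifrach, Y. Mansour. Fair leader election for rational agents in asynchronous rings and networks. PODC 2018; arXiv:1805.04778.

## Appendix A: Proving Lemmas 2.2 and 4.5

**Proof of Lemma 2.2.** Suppose items 1 and 2 hold. Since $n$ is odd, the XOR is some agent's input. Take a coalition and an agent $i$ outside it. Given the coalition's inputs, an honest run decides each value with probability $1/2$. Any deviation, together with the behavior of the other honest agents, is a strategy of $V\setminus\{i\}$. It therefore gives each legal decision probability at most $1/2$. Utilities are nonnegative, so no member gains.

Conversely, take an equilibrium and an agent $i$. Let $\alpha_v(s)$ be the probability that an honest run decides $v$ when the other agents have inputs $s$.

If $s$ contains both bits, a coalition with these inputs can imitate any $s'$ without endangering validity. Considering each of the two preferences gives $\alpha_v(s)\ge\alpha_v(s')$ for both $v$. Since $\alpha_0+\alpha_1=1$, neither depends on $s$. Validity gives $\alpha_v(v,\dots,v)\ge1/2$, so both equal $1/2$.

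Hence, for two input vectors that differ in one coordinate, the probabilities of deciding 1 sum to 1. The all-zero vector decides 0, and item 1 follows by induction on the number of ones.

If some strategy gave $P[D_i=v]>1/2$, a coalition $V\setminus\{i\}$ holding both bits and preferring $v$ could follow it while all its members decide $v$. Each member would have expected utility above $1/2$. This proves item 2. $\blacksquare$

**Proof of Lemma 4.5.** Let each $\Omega_k$ be an infinite sequence of independent random seeds, independently over $k$. There are countably many traces. Almost surely, each trace of positive probability is fit by a sampled seed, and no trace of probability zero is. This gives item 1.

By Lemma 2.2, each of the countably many combinations of sampled seeds almost surely decides the XOR. By Fubini's theorem, each sampled script almost surely does so against almost every seed of the remaining agent. All these requirements hold together with probability 1, which gives item 2. $\blacksquare$
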